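# Optimal Rates for Finding Common Zeros of Maximal Monotone Operators with Prescribed Resolvent Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for common zeros of maximal monotone operators usually require only that the resolvent parameters stay away from zero. We determine how these parameters govern the best possible speed of convergence. Let $N\ge2$ operators on an infinite-dimensional real Hilbert space have a common zero within distance $R$ of the starting point, and let iteration $t$ evaluate every resolvent once with a prescribed parameter $\beta_t\ge1$. Up to a factor $O(\log N)$, the smallest maximal residual that a deterministic method can guarantee after $k$ iterations is $R/m_k$, where $m_k=\sum_{t\le k}\min\{1,\beta_t/m_k\}$. No regularity of $\{\beta_t\}$ is assumed. If the method freely chooses the operators and the parameters in $(0,B]$, $B\ge1$, then a root mean square residual $\varepsilon\le R/12$ costs $\Theta(NR/\varepsilon+R^2/(B\varepsilon^2))$ evaluations, with absolute constants. A restarted version of our method keeps the residual rate $O(\log N/m_k)$ and converges strongly to the solution of a strongly monotone, Lipschitz variational inequality over the common zeros.

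**Keywords:** Common zeros, maximal monotone operators, resolvent parameters, oracle complexity, variational inequalities.

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space. An operator $\mathcal A:\mathcal H\to2^{\mathcal H}$ is monotone if $\langle u-v,x-y\rangle\ge0$ whenever $u\in\mathcal Ax$ and $v\in\mathcal Ay$. It is maximal monotone if it also has no proper monotone extension. Its resolvent with parameter $\beta>0$ is $\mathcal J^{\mathcal A}_\beta=(I+\beta\mathcal A)^{-1}$.

Given maximal monotone operators $\mathcal A_1,\dots,\mathcal A_N$, $N\ge2$, we look for a point of

$$\mathcal C=\bigcap_{i=1}^N\mathcal A_i^{-1}(0),\tag{CZP}$$

which is always assumed nonempty. An $\eta$-strongly monotone, $L$-Lipschitz operator $\mathcal F:\mathcal H\to\mathcal H$ selects exactly one point $x^*\in\mathcal C$ through

$$\langle\mathcal Fx^*,x-x^*\rangle\ge0\quad\text{for all }x\in\mathcal C.\tag{VIP}$$

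For one operator, the proximal point algorithm converges weakly [1], but not always strongly [2]. For several operators, Ngoc [3] studied the following variant of Yamada's method [4]:

$$z_k^0=x_k,\qquad z_k^i=(1-\gamma_k^i)z_k^{i-1}+\gamma_k^i\mathcal J^{\mathcal A_i}_{\beta_k^i}z_k^{i-1},\qquad x_{k+1}=(I-\alpha_k\mu\mathcal F)z_k^N.\tag{1}$$

It converges strongly to $x^*$ if $0<\mu<2\eta/L^2$, the $\gamma_k^i$ lie in a compact subset of $(0,1)$, $\inf\beta_k^i>0$, and

$$\alpha_k\in(0,1),\qquad\alpha_k\to0,\qquad\textstyle\sum_k\alpha_k=\infty.\tag{C1}$$

Thus the resolvent parameters may oscillate or grow arbitrarily. Remark 1 of [3] observes that they influence the number of iterations. We ask how much *any* method can gain from a given sequence of parameters.

After rescaling the operators, we may take the lower bound on the parameters to be $1$. We measure accuracy by

$$r_\infty(z)=\max_i\|z-\mathcal J_1^{\mathcal A_i}z\|,\qquad r_2(z)=\Big(\frac1N\sum_{i=1}^N\|z-\mathcal J_1^{\mathcal A_i}z\|^2\Big)^{1/2}.\tag{2}$$

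A *sweep* with parameter $\beta$ evaluates each $\mathcal J_\beta^{\mathcal A_i}$ once. For $\beta_1,\dots,\beta_k\ge1$, let $m_k$ be the unique positive solution of

$$m_k=\sum_{t=1}^k\min\Big\{1,\frac{\beta_t}{m_k}\Big\}.\tag{3}$$

Then $\sqrt k\le m_k\le k$. Suppose that $\dim\mathcal H=\infty$ and $\operatorname{dist}(x_0,\mathcal C)\le R$. Let $E_k$ be the best worst-case value of $r_\infty$ over deterministic methods making $k$ sweeps with these parameters. Theorems 1 and 2 give

$$\frac{R}{32\,m_k}\le E_k\le C\log N\,\frac R{m_k},\tag{4}$$

where $C$ is absolute. For fixed $N$, bounded parameters therefore give the order $k^{-1/2}$, linearly growing parameters give $k^{-1}$, and faster growth gives nothing more.

If the order of the evaluations is free and the parameters are at most $B\ge1$, Theorem 3 shows that the deterministic complexity of reaching $r_2\le\varepsilon\le R/12$ has exact order

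$$\frac{NR}{\varepsilon}+\frac{R^2}{B\varepsilon^2}.\tag{5}$$

Theorem 4 combines the rate in (4) with strong convergence to $x^*$.

The closest earlier results concern one operator or convex functions. For one operator and $\beta_t=1$, the optimal rate is $R/k$, by Lieder [5], Kim [6], and Park and Ryu [7]. By (4), this acceleration does not extend to two operators. For subdifferentials, an accelerated gradient method applied to the Moreau envelopes gives $r_2=O(R/k)$ already with $\beta_t=1$. Woodworth and Srebro [8] determined the complexity of minimizing convex sums with unrestricted proximal parameters, and Carmon et al. [9] studied maxima of convex functions. Methods for sums of monotone operators [10–12] address a different problem. For example, if $\mathcal A_2=-\mathcal A_1$ is skew and invertible, every point is a zero of the sum, but $\mathcal C=\{0\}$.

Our algorithm uses the triangular matrix format of resolvent splittings [10, 11], with a matrix based on the dyadic decomposition familiar from the Rademacher–Menshov inequality. A feedback variable handles irregular parameters. The main lower bound follows the potential-theoretic view of Krylov methods [13], using a pair of operators whose resolvent poles reproduce (3).

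Section 2 contains auxiliary results, Section 3 the algorithms and theorems, and Section 4 examples.

## 2. Preliminaries

We write $X\lesssim Y$ if $X\le CY$ for an absolute constant $C$, and $X\asymp Y$ if also $Y\lesssim X$.

**Lemma 1** (see [14]). *A monotone operator $\mathcal A$ is maximal if and only if $I+\mathcal A$ is onto. In that case every $\mathcal J_\beta^{\mathcal A}$ is nonexpansive on $\mathcal H$. Moreover, if $z_j\rightharpoonup z$ and $z_j-\mathcal J_1^{\mathcal A}z_j\to0$, then $0\in\mathcal Az$.*

**Lemma 2** (see [4]). *Let $0<\mu<2\eta/L^2$ and $\tau=1-\sqrt{1-\mu(2\eta-\mu L^2)}$. For $\alpha\in(0,1)$, the map $I-\alpha\mu\mathcal F$ is $(1-\alpha\tau)$-Lipschitz.*

**Lemma 3** (see [15]). *Let $s_j\ge0$ and $s_{j+1}\le(1-a_j)s_j+a_jc_j$, where $a_j\in(0,1)$, $\sum a_j=\infty$ and $\limsup c_j\le0$. Then $s_j\to0$.*

The next lemma is a form of the transportation formula [16], which was used for ergodic complexity estimates in [17].

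**Lemma 4.** *Let $\mathcal A$ be maximal monotone, $v_t\in\mathcal Ay_t$, $\pi_t\ge0$ and $\sum_{t=1}^k\pi_t=1$. Put*

$$\bar y=\sum_t\pi_ty_t,\qquad\bar v=\sum_t\pi_tv_t,\qquad\chi=\sum_t\pi_t\langle v_t,y_t-\bar y\rangle.$$

*Then $\chi\ge0$, and $\|z-\mathcal J_1^{\mathcal A}z\|^2\le2\chi+3\|\bar v\|^2+3\|\bar y-z\|^2$ for every $z$.*

*Proof.* We have $2\chi=\sum_{s,t}\pi_s\pi_t\langle v_s-v_t,y_s-y_t\rangle\ge0$. The vector $u=z-\mathcal J_1^{\mathcal A}z$ belongs to $\mathcal A(z-u)$, so

$$0\le\sum_t\pi_t\langle v_t-u,y_t-z+u\rangle=\chi+\langle\bar v-u,\bar y-z+u\rangle.$$

Young's inequality gives $\|u\|^2\le\chi+\frac12\|u\|^2+\frac32(\|\bar v\|^2+\|\bar y-z\|^2)$. ∎

We now construct the matrices used by the algorithm. Put $\ell=\lceil\log_2N\rceil$. For $0\le d\le\ell$, let $\mathcal P_d$ partition $\{1,\dots,N\}$ into consecutive blocks of length $2^{\ell-d}$, the last one possibly shorter.

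For $j\ge2$, let $d(j)$ be the first level at which $j$ begins a block. Denote this block by $I_j^+$, the preceding block of that level by $I_j^-$, and the first element of $I_j^-$ by $j'$. Then $I_j^-\cup I_j^+\in\mathcal P_{d(j)-1}$. In binary notation, $j'-1$ is obtained from $j-1$ by clearing its last nonzero digit. Hence, for $y=(y^1,\dots,y^N)\in\mathcal H^N$,

$$y^i-y^1=\sum_{j\ge2:\ i\in I_j^+}(y^j-y^{j'}),\tag{6}$$

with at most one term from each level. Also, each index belongs to at most $\ell$ of the pairs $\{j,j'\}$.

Define

$$\omega_d=\frac1{4\ell}+\frac1{4d(d+1)}\quad(1\le d\le\ell),\qquad\omega_0=1-\sum_{d=1}^\ell\omega_d\ge\frac12.$$

Let $\kappa_{ij}$ be the sum of $\omega_d$ over the levels $0\le d\le\ell$ at which $i$ and $j$ share a block. Thus $0<\kappa_{ij}\le1$ and $\kappa_{ii}=1$. We give $\mathcal H^N$ its usual inner product and put

$$e(I)=\sum_{i\in I}e^i,\qquad(\mathcal Ke)^i=\sum_{j\le i}\kappa_{ij}e^j,\qquad\mathcal D(e)=\|e\|^2+\sum_{d=1}^\ell\omega_d\sum_{I\in\mathcal P_d}\|e(I)\|^2.$$

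Finally, define symmetric positive semidefinite matrices $W_\infty,W_2$ by

$$\langle y,W_\infty y\rangle=\frac1{24\ell}\sum_{j\ge2}\|y^j-y^{j'}\|^2,\qquad\langle y,W_2y\rangle=\frac1{132N}\sum_i\Big\|y^i-\frac1N\sum_jy^j\Big\|^2.\tag{7}$$

Both vanish on constant vectors, and $\|W_\infty\|\le1$, $\|W_2\|\le1/N$. We write $|y|_W^2=\langle y,Wy\rangle$.

**Lemma 5.** *For every $e\in\mathcal H^N$:*

- *(i) $2\langle e,\mathcal Ke\rangle=\omega_0\|\sum_ie^i\|^2+\mathcal D(e)$;*
- *(ii) $\|\mathcal Ke\|^2\le66N\,\mathcal D(e)$;*
- *(iii) $|\mathcal Ke|_W^2\le\frac12\mathcal D(e)$ for $W\in\{W_\infty,W_2\}$.*

*Proof.* Part (i) follows from $2\langle e,\mathcal Ke\rangle=\|e\|^2+\sum_{i,j}\kappa_{ij}\langle e^i,e^j\rangle$.

Put $h=\mathcal Ke-e$. We have $\kappa_{jl}=\kappa_{j'l}$ for $l<j'$, and $\kappa_{jl}=\kappa_{jj'}$ for $l\in I_j^-$. Therefore

$$h^1=0,\qquad h^j-h^{j'}=\kappa_{jj'}\,e(I_j^-).\tag{8}$$

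Note that $\sum_{d=1}^\ell2^{-d}/\omega_d\le4\sum_{d\ge1}d(d+1)2^{-d}=32$. By (6), (8) and the Cauchy–Schwarz inequality,

$$\|(\mathcal Ke)^i\|^2\le33\Big(\|e^i\|^2+\sum_{j\ge2:\ i\in I_j^+}2^{d(j)}\omega_{d(j)}\|e(I_j^-)\|^2\Big).$$

Summing over $i$ and using $2^{d(j)}|I_j^+|\le2N$ proves (ii), and hence (iii) for $W_2$. Since $\omega_d\ge1/(4\ell)$, formula (8) also gives

$$\sum_{j\ge2}\|(\mathcal Ke)^j-(\mathcal Ke)^{j'}\|^2\le3\sum_{j\ge2}\|e(I_j^-)\|^2+3\ell\|e\|^2\le12\ell\,\mathcal D(e).$$

This is (iii) for $W_\infty$. ∎

## 3. Main Results

We begin with a method for a fixed number of sweeps.

**Algorithm 1.**

*Step 0.* Take $x_0\in\mathcal H$, $\beta_1,\dots,\beta_k\ge1$, $b>0$ and $W\in\{W_\infty,W_2\}$. Put $V_0=0\in\mathcal H$, $U_0=0\in\mathcal H^N$, and

$$\lambda_t=\min\{1,\beta_t/b\},\qquad\theta_t=\min\{1,b/\beta_t\},\qquad\Lambda=\sum_{t=1}^k\lambda_t.$$

Set $t=1$.

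*Step 1.* Put $c_t=x_{t-1}-\theta_tV_{t-1}$. For $i=1,\dots,N$, compute

$$s_t^i=c_t-\sum_{j<i}\kappa_{ij}e_t^j,\qquad y_t^i=\mathcal J_{\beta_t}^{\mathcal A_i}\big(s_t^i-\lambda_t(WU_{t-1})^i\big),\qquad e_t^i=s_t^i-y_t^i.$$

*Step 2.* With $g_t=\sum_ie_t^i$, update

$$x_t=x_{t-1}-\tfrac14g_t,\qquad V_t=V_{t-1}+\tfrac14\theta_tg_t,\qquad U_t=U_{t-1}+\lambda_ty_t.$$

*Step 3.* If $t<k$, increase $t$ by one and return to Step 1. Otherwise output $z=U_k^1/\Lambda$ if $W=W_\infty$, and $z=\sum_iU_k^i/(N\Lambda)$ if $W=W_2$.

**Theorem 1.** *Let $\mathcal H$ be any real Hilbert space, $p\in\mathcal C$ and $\|x_0-p\|\le R$. The output of Algorithm 1 satisfies*

$$r_\infty(z)\lesssim R\Big(\frac\ell\Lambda+\frac1b\Big)\ \text{ if }W=W_\infty,\qquad r_2(z)\lesssim R\Big(\frac1\Lambda+\frac1{Nb}\Big)\ \text{ if }W=W_2.\tag{9}$$

*In particular, $W=W_\infty$ and $b=m_k$ give $r_\infty(z)\lesssim R\log N/m_k$.*

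*Proof.* We estimate the three quantities in Lemma 4.

*Step 1. An energy inequality.* Put $a_t=e_t-\lambda_tWU_{t-1}$. Then

$$a_t^i\in\beta_t\mathcal A_iy_t^i,\qquad\sum_ia_t^i=g_t,\qquad y_t^i=c_t-(\mathcal Ke_t)^i.$$

By monotonicity, $P_t:=\sum_i\langle a_t^i,y_t^i-p\rangle$ is nonnegative. Moreover,

$$P_t=\langle g_t,c_t-p\rangle-\langle e_t,\mathcal Ke_t\rangle-\lambda_t\langle WU_{t-1},y_t\rangle.$$

The updates give

$$\langle g_t,c_t-p\rangle=2\|x_{t-1}-p\|^2-2\|x_t-p\|^2+2\|V_{t-1}\|^2-2\|V_t\|^2+\frac{1+\theta_t^2}8\|g_t\|^2,$$

$$-\lambda_t\langle WU_{t-1},y_t\rangle=\tfrac12|U_{t-1}|_W^2-\tfrac12|U_t|_W^2+\tfrac12\lambda_t^2|\mathcal Ke_t|_W^2.$$

Set $\mathcal E_t=2\|x_t-p\|^2+2\|V_t\|^2+\frac12|U_t|_W^2$. Lemma 5(i), (iii) and $\omega_0\ge\frac12$ yield

$$P_t+\tfrac14\mathcal D(e_t)\le\mathcal E_{t-1}-\mathcal E_t.\tag{10}$$

Consequently,

$$\|x_t-p\|^2+\|V_t\|^2\le R^2,\qquad|U_t|_W\le2R,\qquad\sum_tP_t\le2R^2,\qquad\sum_t\mathcal D(e_t)\le8R^2.\tag{11}$$

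*Step 2. The averages.* Put $S=b\Lambda$ and $\pi_t=\lambda_t/\Lambda$. Since $\theta_t\beta_t=b\lambda_t$, we have $\pi_t/\beta_t=\theta_t/S$. Let $\bar y^i,\bar v^i,\chi_i$ be the quantities of Lemma 4 for the pairs $(y_t^i,a_t^i/\beta_t)$. Then

$$\bar y=\frac{U_k}\Lambda,\qquad\bar v=\bar e-W\bar U,\qquad\text{where}\quad\bar e=\frac1S\sum_t\theta_te_t,\quad\bar U=\frac1S\sum_t\theta_t\lambda_tU_{t-1}.$$

Because $\theta_t\le1\le\beta_t$, we have $\sum_t\theta_t^2\le S$. Since $\sqrt{\mathcal D}$ is a norm, (11) implies

$$\mathcal D(\bar e)\le\frac{8R^2}S,\qquad|\bar U|_W\le\frac{2R}b,\qquad|\bar y|_W\le\frac{2R}\Lambda.\tag{12}$$

Using $\|W\bar U\|^2\le\|W\|\,|\bar U|_W^2$, we obtain

$$\sum_i\|\bar v^i\|^2\lesssim\frac{R^2}S+\frac{\|W\|R^2}{b^2}.\tag{13}$$

The output $z$ is an average of the points $c_t-e_t^1$, or of the points $c_t-\frac1N\sum_i(\mathcal Ke_t)^i$. Hence (11) and Lemma 5(ii) also give $\|z-p\|\lesssim R$.

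*Step 3. The sum of the $\chi_i$.* Put $X=\sum_i\langle\bar e^i,\bar y^i-z\rangle$. Since $\sum_i\bar v^i=4V_k/S$,

$$\begin{aligned}\sum_i\chi_i&=\frac1S\sum_t\theta_tP_t-\sum_i\langle\bar v^i,\bar y^i-p\rangle\\&=\frac1S\sum_t\theta_tP_t-\frac4S\langle V_k,z-p\rangle+\langle W\bar U,\bar y\rangle-X.\end{aligned}$$

By (11) and (12), each of the first three terms is $O(R^2/S)$. Thus

$$\sum_i\chi_i\lesssim R^2/S+|X|.\tag{14}$$

*Step 4. The residuals.* There are two cases.

*Case 1: $W=W_\infty$.* Here $z=\bar y^1$. By (6), (7) and (12),

$$\|\bar y^i-z\|^2\le24\ell^2|\bar y|_W^2\lesssim\frac{\ell^2R^2}{\Lambda^2},$$

$$|X|=\Big|\sum_{j\ge2}\langle\bar e(I_j^+),\bar y^j-\bar y^{j'}\rangle\Big|\le\big(4\ell\,\mathcal D(\bar e)\big)^{1/2}\big(24\ell\,|\bar y|_W^2\big)^{1/2}\lesssim\frac{R^2}S+\frac{\ell^2R^2}{\Lambda^2}.$$

All $\chi_i$ are nonnegative, so (14) bounds each of them. Lemma 4 and (13) give

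$$r_\infty(z)^2\lesssim R^2\Big(\frac{\ell^2}{\Lambda^2}+\frac1{b\Lambda}+\frac1{b^2}\Big).$$

*Case 2: $W=W_2$.* Now $\sum_i\|\bar y^i-z\|^2=132N|\bar y|_W^2\lesssim NR^2/\Lambda^2$, and therefore $|X|\lesssim R^2/S+NR^2/\Lambda^2$. Averaging the estimate of Lemma 4 over $i$ gives

$$r_2(z)^2\lesssim R^2\Big(\frac1{\Lambda^2}+\frac1{Nb\Lambda}+\frac1{N^2b^2}\Big).$$

This proves (9). Finally, $b=m_k$ gives $\Lambda=m_k$ by (3). ∎

We turn to lower bounds. A *deterministic method* knows $x_0$, $N$ and $R$, makes a bounded number of evaluations $(i,\beta,q)\mapsto\mathcal J_\beta^{\mathcal A_i}q$, and outputs a point $z$. Each query and the output may be arbitrary functions of the earlier answers.

**Theorem 2.** *Let $\dim\mathcal H=\infty$, $R>0$, $M>1$, and let $\mathcal I$ be a nonempty proper subset of $\{1,\dots,N\}$. Suppose that, in every run of a deterministic method, the parameters $\beta'_1,\beta'_2,\dots$ of its evaluations with index in $\mathcal I$ satisfy*

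$$\sum_j\min\Big\{\frac1M,\frac{\beta'_j}{M^2}\Big\}\le\frac14.\tag{15}$$

*Then there are maximal monotone operators with affine graphs and a common zero at distance $R$ from $x_0$ for which $r_\infty(z)\ge R/(8M)$. The operators indexed by $\mathcal I$ coincide, and so do the remaining ones.*

*In particular, let $\beta_1,\dots,\beta_k\ge1$. If $\mathcal A_1$ is evaluated at most $k$ times, with parameters at most $\beta_1,\dots,\beta_k$ respectively, then $r_\infty(z)\ge R/(32m_k)$ on some instance, however the other operators are used.*

*Proof.* We construct the instance in a function space and then transfer it to $\mathcal H$.

*Step 1. The operators.* Put $\nu=M^{-2}$. On the imaginary axis $\zeta=\mathrm is$, consider the probability measure

$$d\sigma=\frac{\nu\,ds}{\pi(\nu^2+s^2)}.$$

Regard $\mathcal H_0=L^2(\sigma;\mathbb C^2)$ as a real Hilbert space. Define

$$u(\zeta)=\begin{pmatrix}1\\M(\nu+\zeta)\end{pmatrix},\qquad u^\sharp(\zeta)=\big(1,\ M(\nu-\zeta)\big),\qquad A(\zeta)=\frac{u(\zeta)u^\sharp(\zeta)}{M^2(\nu-\zeta)}.$$

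On the imaginary axis, $u^\sharp$ is the conjugate transpose of $u$ and $\operatorname{Re}(\nu-\zeta)^{-1}>0$. So $A(\zeta)$ is monotone, and $(I+\beta A(\zeta))^{-1}$ has norm at most one. By Lemma 1, multiplication by $A$, on its maximal domain, is a maximal monotone operator $\mathcal A$. Its resolvent is multiplication by

$$I-\frac{\beta uu^\sharp}{\Delta_\beta},\qquad\Delta_\beta=M^2(\nu-\zeta)+\beta u^\sharp u=1+\beta(1+\nu)-M^2\zeta-\beta M^2\zeta^2.\tag{16}$$

The polynomial $\Delta_\beta$ has one positive root and one negative root $-\rho_\beta$. From $M^2(\beta\rho_\beta^2-\rho_\beta)=1+\beta(1+\nu)$ we get

$$\rho_\beta>\max\{1/\beta,1/M\}>\nu.\tag{17}$$

Let $\mathcal N$ be the normal cone of the subspace $\{(f_1,f_2):f_1=0\}$. Each of its resolvents maps $(f_1,f_2)$ to $(0,f_2)$. We use $\mathcal A$ for the indices in $\mathcal I$ and $\mathcal N$ for the others. The starting point is the constant function $f^0=(0,R)$, at distance $R$ from the common zero $0$.

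*Step 2. The output stays far from zero.* Assume for now that each query and the output belong to the affine hull of $f^0$ and the earlier answers. Every such point is a rational function $f=(f_1,f_2)$ with these properties:

- $f$ is bounded at infinity;
- $f(\zeta)\prod_j(\zeta+\rho_{\beta'_j})$ has no pole in $\operatorname{Re}\zeta\le0$, where $j$ runs over the evaluations of $\mathcal A$ made so far;
- $f_2(-\nu)=R$.

These follow by induction from (16) and are preserved by affine combinations. For the last property, note that the second component of $u(-\nu)$ is zero and $\Delta_\beta(-\nu)\ne0$.

Let $f$ be the output. The function

$$G(\zeta)=f_2(\zeta)\prod_j\frac{\zeta+\rho_{\beta'_j}}{\zeta-\rho_{\beta'_j}}$$

is bounded and analytic on the closed left half-plane, and $|G|=|f_2|$ on its boundary. Poisson's formula gives $G(-\nu)=\int G\,d\sigma$. Hence, by (17) and (15),

$$\|f_2\|\ge|G(-\nu)|=R\prod_j\frac{\rho_{\beta'_j}-\nu}{\rho_{\beta'_j}+\nu}\ge R\Big(1-2\sum_j\frac\nu{\rho_{\beta'_j}}\Big)\ge\frac R2.\tag{18}$$

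*Step 3. One residual is large.* We have $f-\mathcal J_1^{\mathcal N}f=(f_1,0)$ and $f-\mathcal J_1^{\mathcal A}f=uw$, where $w=u^\sharp f/\Delta_1$. Solving the last equation for $f_2$ gives

$$f_2=\Big(M+\frac1{M(\nu-\zeta)}+M(\nu+\zeta)\Big)w-\frac{f_1}{M(\nu-\zeta)}.$$

On the imaginary axis, $|M(\nu-\zeta)|\ge1/M$. Thus $|f_2|\le3M|uw|+M|f_1|$ pointwise, and (18) yields $R/2\le4M\,r_\infty(f)$.

*Step 4. Arbitrary deterministic methods.* We use the resisting-oracle argument of Nemirovski and Yudin [18]. Translate both spaces so that their starting points are zero. We build a linear isometry $T$ into $\mathcal H$, defined at each moment on the span $Y\subset\mathcal H_0$ of the model answers obtained so far.

Given a query $q$, let $f\in Y$ be such that $Tf$ is the projection of $q$ onto $TY$. Compute the requested model resolvent $f'$ at $f$. If $f'\notin Y$, extend $T$ by mapping the new unit direction orthogonal to $Y$ to a unit vector orthogonal to $TY$ and to all queries so far. Answer $Tf'$.

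When the method stops, extend $T$ to $\mathcal H_0$ so that $T(Y^\perp)$ is orthogonal to $TY$, to all queries, and to $z$. This is possible because $\mathcal H_0$ is separable and $\dim\mathcal H=\infty$. Replace each translated model operator $\mathcal B$ by the operator with graph

$$\{(Ty,Tv+n):\ v\in\mathcal By,\ n\perp T\mathcal H_0\}.$$

It is maximal monotone with resolvent $T\mathcal J_\beta^{\mathcal B}T^*$, so it reproduces all the answers. Steps 2 and 3 apply to $T^*z\in Y$, and

$$\|z-T\mathcal J_1^{\mathcal B}T^*z\|\ge\|T^*z-\mathcal J_1^{\mathcal B}T^*z\|.$$

This proves the first assertion. For the second, take $\mathcal I=\{1\}$ and $M=4m_k$. Then (15) follows from (3). ∎

Theorems 1 and 2 prove (4). For the root mean square residual and bounded parameters, we also obtain the exact dependence on $N$.

**Theorem 3.** *Let $\dim\mathcal H=\infty$, $N\ge2$, $B\ge1$ and $0<\varepsilon\le R/12$. Let $Q$ be the least number of evaluations, with parameters in $(0,B]$, with which a deterministic method can guarantee $r_2(z)\le\varepsilon$ whenever $\operatorname{dist}(x_0,\mathcal C)\le R$. Then*

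$$Q\asymp\frac{NR}\varepsilon+\frac{R^2}{B\varepsilon^2}.$$

*Proof.* *Step 1. The upper bound.* Put $m=\min\{k,\sqrt{NkB}\}$ and run Algorithm 1 with $W=W_2$, $\beta_t=B$ and $b=m/N$. Then $\Lambda=k\min\{1,NB/m\}\ge m$, so $r_2(z)\lesssim R/m$. It therefore suffices to make $k\lesssim R/\varepsilon+R^2/(NB\varepsilon^2)$ sweeps, each costing $N$ evaluations.

*Step 2. The lower bound $NR/\varepsilon$.* We adapt the chain construction of [8]. Take $x_0=0$. Divide the evaluations into $n$ consecutive rounds of at most $N/2$ evaluations each, where $1\le n\le3Q/N+1$. Let $\mathcal I_t$ be the set of indices used in round $t$.

Fix a unit vector $h_0$. After round $t$, choose a unit vector $h_t$ orthogonal to $h_0,\dots,h_{t-1}$, to all queries so far, and, when $t=n$, to $z$. Put $a=R/\sqrt{n+1}$ and let $\mathcal A_i$ be the normal cone of

$$C_i=\{x:\ \langle x,h_0\rangle=a,\ \ \langle x,h_t-h_{t-1}\rangle=0\text{ whenever }i\notin\mathcal I_t\}.$$

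Its resolvents are the projection onto $C_i$. This projection averages each run of linked coordinates, except that it sets the first run equal to $a$. If $i$ is used in round $t$, coordinates $t-1$ and $t$ are not linked, and coordinates $t,\dots,n$ of the query vanish. So the answer depends only on objects already chosen, and the construction is consistent. The point $a\sum_{t=0}^nh_t$ is a common zero of norm $R$.

Put $\xi_t=\langle z,h_t\rangle$, so that $\xi_n=0$. For every $i$,

$$|a-\xi_0|\le\operatorname{dist}(z,C_i),\qquad\sum_{t:\ i\notin\mathcal I_t}(\xi_t-\xi_{t-1})^2\le4\operatorname{dist}(z,C_i)^2.$$

Averaging over $i$ gives $\sum_t(\xi_t-\xi_{t-1})^2\le8r_2(z)^2$. Hence $a\le(1+\sqrt{8n})\varepsilon\le3\sqrt{n+1}\,\varepsilon$. It follows that $R/\varepsilon\le9Q/N+6$, and so $Q\ge NR/(18\varepsilon)$.

*Step 3. The lower bound $R^2/(B\varepsilon^2)$.* Apply Theorem 2 with $M=2\sqrt{BQ}$ and $|\mathcal I|=\lfloor N/2\rfloor$. Each of the two operators occurs at least $N/3$ times. Thus

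$$\varepsilon\ge r_2(z)\ge\frac{r_\infty(z)}{\sqrt3}\ge\frac R{16\sqrt{3BQ}},$$

which gives $Q\ge R^2/(768B\varepsilon^2)$. ∎

We now return to (VIP). The next method needs neither a bound on the distance to $\mathcal C$ nor the total number of sweeps.

**Algorithm 2.**

*Step 0.* Take a sequence $\beta_t\ge1$, a number $\mu\in(0,2\eta/L^2)$ and a sequence $\{\alpha_j\}$ satisfying (C1). Set $q_0=x_0$ and $j=0$.

*Step 1.* Run Algorithm 1 from $q_j$ with $W=W_\infty$ and $b=2^j$. Use the next unused parameters $\beta_t$, and stop as soon as $\Lambda\ge2^j$. Denote the output by $z_j$. With the iterates of this run, put $w_j=\Lambda^{-1}\sum_t\lambda_tx_{t-1}$.

*Step 2.* Put $q_{j+1}=(I-\alpha_j\mu\mathcal F)w_j$, increase $j$ by one, and return to Step 1.

**Theorem 4.** *Let $\mathcal H$ be any real Hilbert space, $\mathcal C\ne\emptyset$, and let $\mathcal F$ be $\eta$-strongly monotone and $L$-Lipschitz. Then the points $z_j$ of Algorithm 2 converge strongly to the solution $x^*$ of (VIP). For every $k\ge1$, the latest output $z_j$ available after $k$ sweeps satisfies*

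$$r_\infty(z_j)\lesssim\frac{D\log N}{m_k},\qquad D=\max\Big\{\|x_0-x^*\|,\frac\mu\tau\|\mathcal Fx^*\|\Big\}.$$

*Proof.* *Step 1. Boundedness.* Every run is finite because $\lambda_t\ge2^{-j}$. Put $s_j=\|q_j-x^*\|^2$ and, within run $j$, put $\xi_j=\sum_t\pi_t\theta_tV_{t-1}$. Then $z_j=w_j-\xi_j-\sum_t\pi_te_t^1$. By convexity, (11) and $\pi_t\le2^{-j}$,

$$\|w_j-x^*\|^2+\|\xi_j\|^2\le s_j,\qquad\|z_j-w_j\|\le\|\xi_j\|+(8s_j/2^j)^{1/2}.\tag{19}$$

Lemma 2 gives $\sqrt{s_{j+1}}\le(1-\alpha_j\tau)\sqrt{s_j}+\alpha_j\tau D$. Hence $s_j\le D^2$ for all $j$.

*Step 2. The rate.* Theorem 1 gives $r_\infty(z_j)\lesssim\ell D2^{-j}$. Suppose that $j$ is the last completed run after $k$ sweeps. Run $l$ stops with $\Lambda<2^l+1$, so

$$\sum_{t\le k}\min\{1,\beta_t/2^{j+3}\}\le\sum_{l=0}^{j+1}(2^l+1)\le2^{j+3}.$$

By (3), $m_k\le2^{j+3}$. This proves the rate.

*Step 3. Strong convergence.* From $\|u+v\|^2\le\|u\|^2+2\langle v,u+v\rangle$, Lemma 2 and (19), we obtain $s_{j+1}\le(1-\alpha_j\tau)s_j+\alpha_j\tau\delta_j$, where

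$$\delta_j=\frac{2\mu}\tau\langle\mathcal Fx^*,x^*-q_{j+1}\rangle-\frac{1-\alpha_j\tau}{\alpha_j\tau}\|\xi_j\|^2.$$

Suppose that $\delta_j\ge\delta>0$ along a subsequence. The first term is bounded and $\alpha_j\to0$, so $\xi_j\to0$ along it. Since $q_{j+1}-w_j\to0$, (19) gives $q_{j+1}-z_j\to0$ along the same subsequence. By Step 2 and Lemma 1, a further subsequence of $q_{j+1}$ converges weakly to a point of $\mathcal C$. By (VIP), the first term of $\delta_j$ then has a nonpositive limit, a contradiction.

Thus $\limsup\delta_j\le0$. Lemma 3 gives $s_j\to0$, and (19) gives $z_j\to x^*$. ∎

For $\mathcal Fx=x-x_0$ and $\mu=1$, the limit is the common zero nearest to $x_0$, and $D=\operatorname{dist}(x_0,\mathcal C)$. Algorithm 2 then attains the upper bound in (4) for all $k$ simultaneously.

## 4. Examples

**Example 1.** Table 1 lists the orders given by (3) and (4).

*Table 1. Optimal worst-case maximal residual for fixed $N\ge2$ in infinite dimension.*

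| Parameters $\beta_t$ | Order of $m_k$ | Order of $E_k$ |
|---|---|---|
| constant $\beta\ge1$ | $\min\{k,\sqrt{\beta k}\}$ | $R/k+R/\sqrt{\beta k}$ |
| $t^\gamma$, $0\le\gamma\le1$ | $k^{(1+\gamma)/2}$ | $Rk^{-(1+\gamma)/2}$ |
| any sequence with $\beta_t\ge t$ | $k$ | $R/k$ |
| $2^t$ if $t$ is a square, $1$ otherwise | $\sqrt k$ | $R/\sqrt k$ |

In the last row, $m_k\le\sqrt k+k/m_k\le2\sqrt k$. For a single operator, the same parameters give exponential accuracy, since $\mathcal J_\beta^{\mathcal A}x_0$ has residual at most $R/\beta$. For two operators they give no improvement in order over $\beta_t=1$.

In general, for fixed $N$, the rate $O(1/k)$ is attainable if and only if there is $c>0$ such that, for every $k$, at least $ck$ of $\beta_1,\dots,\beta_k$ are at least $ck$. This condition gives $m_k\ge ck$. Conversely, if $m_k\ge ck$, then (3) shows that at least $ck/2$ of these parameters are at least $c^2k/2$.

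**Example 2.** Method (1) does not attain the faster rates. Take $N=2$, $\mathcal Fx=x-x_0$, $\mu=1$ and $x_0=(R,0)\in\mathbb R^2$. Let the operators be the normal cones of the lines through the origin at angles $\pm\phi/2$, where $\phi=(2k)^{-1/2}$.

The iterates stay in the sector between these lines that contains $x_0$. Each relaxed projection multiplies the first coordinate by at least $\cos\phi$, and each descent step takes a convex combination with $x_0$. So the first coordinate of $x_k$ is at least $R\cos^{2k}\phi\ge R/2$. Therefore

$$r_\infty(x_k)\ge\frac R2\sin\frac\phi2\ge\frac R{9\sqrt k}$$

for all admissible parameters. With $\beta_t=t$, Algorithm 2 guarantees $O(R/k)$ on this and every other two-operator instance with a common zero within distance $R$.

**Remark 1.** We do not know whether the factor $\log N$ in (4) can be removed. The upper bounds use the same parameter for all operators within a sweep, while the lower bounds do not need this restriction. Each exact resolvent evaluation counts as one operation, whatever its parameter. All rates concern the residuals (2), not the distance to $x^*$.

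## 5. Conclusion

We have obtained three results for common zeros of $N\ge2$ maximal monotone operators.

- For every prescribed sequence $\beta_t\ge1$, the optimal deterministic maximal residual after $k$ sweeps in infinite dimension is $R/m_k$, up to a factor $O(\log N)$.
- For parameters at most $B\ge1$ and $\varepsilon\le R/12$, the deterministic complexity for the root mean square residual in infinite dimension is $\Theta(NR/\varepsilon+R^2/(B\varepsilon^2))$.
- The residual rate $O(\log N/m_k)$ is compatible with strong convergence to the solution of (VIP), with only (C1) imposed on $\{\alpha_j\}$.
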